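# Toeplitz Determinants for Fast Agnostic Online Learning of High-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial classifiers and regressors can be learned online from arbitrary data. However, the standard methods that tolerate arbitrary errors need either time exponential in the degree or a number of rounds exponential in the bit precision. We remove both exponential costs in any fixed number of variables. On $b$-bit inputs, our learner makes in expectation at most $\varepsilon T+\mathrm{poly}(k,n,b,1/\varepsilon)$ more mistakes in $T$ rounds than the best Boolean function of $k$ polynomial inequalities of degree $n$. It runs in polynomial time and makes *no assumption on the inputs or the labels*. A second theorem gives the corresponding guarantee for regression under non-convex losses. It covers noisy curve fitting with any fraction of adversarial outliers, and prediction with $k$ guesses against the best $k$ curves. The learner is a kernel smoother whose state is a pair of multilevel Toeplitz matrices. A determinant inequality for such matrices shows that the smoother has small average bias for every bounded rational function of the given degree, on every input sequence.

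## 1 Introduction

*Polynomials* are a basic model for both regression functions and decision boundaries. In agnostic online learning, examples arrive one at a time from an adversary, and the learner must predict almost as well as the best model in hindsight. For polynomials of degree $n$ in $D$ variables on $b$-bit inputs, this is statistically possible after $\mathrm{poly}(n^D,b)$ rounds (Littlestone, 1988; Ben-David et al., 2009).

The difficulty is computational. The general method aggregates a number of experts that is exponential in the number of coefficients. Convex surrogates are fast, but they do not compete with the number of mistakes of the best polynomial. Local methods, which learn separately in small cells, need about $2^{bD}$ cells to resolve a boundary to $b$ bits.

Efficient algorithms have therefore relied on restrictions. A single polynomial threshold can be learned when the labels have no errors (Maass and Turán, 1994). Boolean combinations of algebraic surfaces can be learned when the dimension and the degree are both constant (Ben-David et al., 1997). Curves of high degree can be fitted to noisy data when the inputs follow a prescribed distribution and the outliers occur at random with probability below one half (Kane et al., 2017; Arora et al., 2024). To our knowledge, the following question was open even in the plane: *can one compete with polynomials of high degree on an arbitrary sequence, in polynomial time?*

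In this paper, we answer it affirmatively for every fixed $D$. We make two contributions.

- We give a deterministic online learner that competes with all bounded rational functions of a given degree. Its regret depends only logarithmically on how small their denominators become (Theorem 1). This gives polynomial-time agnostic online learning of arbitrary Boolean functions of high-degree polynomial inequalities (Corollaries 1 and 2).
- We extend the learner to regression under arbitrary losses of bounded variation (Theorem 2 and Corollary 3). In particular, it solves the online prediction version of the noisy curve fitting problem of Arora and Khot (2003), including mixtures of curves and a majority of outliers (Corollary 4).

The learners are improper, in that their predictions need not come from a polynomial.

## 2 Background

Let $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$, and let $\nu_0$ be the uniform probability measure on it. Our basic protocol is as follows. In round $t$ the learner sees $z_t\in\mathbb T^D$, predicts $a_t\in[-1,1]$, and receives $g_t\in[-1,1]$. Its regret against $u:\mathbb T^D\to[-1,1]$ is

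$$\mathrm{Reg}_T(u)=\sum_{t=1}^T g_t\,\big(a_t-u(z_t)\big).$$

The adversary may choose $g_t$ after seeing $a_t$. Taking subgradients shows that this covers every convex 1-Lipschitz loss.

A trigonometric polynomial has degree $s=(s_1,\dots,s_D)$ if its frequencies lie in $\prod_j[-s_j,s_j]$. We always take $s_j\ge1$. We call $u$ an **$(s,\kappa)$-rational function** if $u=A/B$ for real trigonometric polynomials $A,B$ of degree $s$ that satisfy, on $\mathbb T^D$,

$$B>0,\qquad |A|\le B,\qquad \max B\le\kappa\min B .$$

We write $\mathcal P_n$ for the real algebraic polynomials of degree at most $n\ge1$ in each of $D$ variables, and $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]^D$. An input $x\in[-1,1]^D$ is mapped to $z=\arccos x$, coordinate by coordinate. For $q\in\mathcal P_n$, the function $q(\cos z)$ has degree $(n,\dots,n)$ and the same maximum norm as $q$.

Throughout, $\operatorname{sgn}0=1$, $\operatorname{clip}$ is the projection onto $[-1,1]$, $\varepsilon\in(0,1]$, and $C$ denotes an absolute constant.

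### 2.1 Rational Approximations

Rational functions represent a sharp threshold with a degree that is only logarithmic in the margin. We use the following form of the construction of Newman (1964).

**Lemma 1.** *For integers $b,L\ge1$ there is a rational function $r=P/Q$ with $\deg P,\deg Q\le2Lb$ such that, on $[-1,1]$:*

1. *$Q>0$, $|r|\le1$ and $\ln(\max Q/\min Q)\le4Lb^2$;*
2. *$|r-\bar r|\le2\cdot9^{-L}$ for a continuous non-decreasing function $\bar r$ with $\bar r(\tau)=\operatorname{sgn}\tau$ whenever $|\tau|\ge2^{-b}$.*

*Proof.* Put $N(\tau)=\prod_{j=1}^b(\tau+2^{-j})^{2L}$, $P(\tau)=N(\tau)-N(-\tau)$ and $Q(\tau)=N(\tau)+N(-\tau)$. The first claim follows from $N\ge0$ and $2^{-Lb(b+1)}\le Q\le2^{1+2Lb}$.

The function $r$ is odd, and for $\tau\ge0$,

$$r=\frac{1-\chi}{1+\chi},\qquad \chi(\tau)=\prod_{j=1}^b\Big(\frac{2^{-j}-\tau}{2^{-j}+\tau}\Big)^{2L}.$$

On $[0,2^{-b}]$ the function $\chi$ decreases from 1 to 0, so $r$ increases from 0 to 1. On $[2^{-b},1]$ every factor is at most 1, and a factor with $2^{-j}\le\tau\le2^{1-j}$ is at most $9^{-L}$. Let $\bar r$ equal $r$ on $[-2^{-b},2^{-b}]$ and the sign elsewhere. ∎

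## 3 Methods

We prove two theorems. The first bounds the regret against rational functions, and the second turns that bound into a regression algorithm. We begin with the matrix structure that both rely on, then define the learner and bound its bias.

### 3.1 Multilevel Toeplitz Matrices

Fix a box of frequencies $\Omega=\prod_j\{0,\dots,m_j-1\}$ of size $M=\prod_jm_j$. Let $\phi(z)=(e^{i\langle\alpha,z\rangle})_{\alpha\in\Omega}$, and let $U$ be the complex span of these functions. For a finite signed measure $\nu$, define

$$\mathbf T(\nu)=\int\phi(z)\phi(z)^*\,d\nu(z).$$

Then $\mathbf T(\nu_0)=I$. For every $\nu$, the entry $(\alpha,\alpha')$ depends only on $\alpha-\alpha'$. The matrix is thus multilevel Toeplitz and is determined by $\prod_j(2m_j-1)$ numbers (Greengard et al., 2022; Viset et al., 2024). In particular, translated boxes of frequencies have identical principal submatrices.

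The next lemma is the multilevel form of a classical fact about Toeplitz determinants (see Cover and Thomas, 1988).

**Lemma 2.** *Let $G=\mathbf T(\nu)$ be positive definite, and let $G'$ be its principal submatrix on a box $\Omega'\subseteq\Omega$ of size $M'\ge1$. Then*

$$\ln\det G'\ge\frac{M'}{M}\ln\det G .$$

*Proof.* Fix a coordinate $j$. Let $h(l)$ be the log-determinant of the principal submatrix in which $\alpha_j$ is restricted to $l$ consecutive values, with $h(0)=0$. By the Toeplitz structure, $h(l)$ does not depend on which consecutive values are chosen.

For positive definite $G$, Koteljanskii's inequality states that $\det G_{I\cup J}\det G_{I\cap J}\le\det G_I\det G_J$ (Horn and Johnson, 2013, §7.8). Applied to two windows of length $l$ shifted by one, it gives $h(l+1)+h(l-1)\le2h(l)$. So $h$ is concave and $h(l)/l$ is non-increasing.

Shortening one side of the box therefore cannot decrease the log-determinant per frequency. Shorten the sides one at a time. ∎

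### 3.2 A Self-Weighting Smoother

The learner has a step size $c\in(0,1]$. It gives each new input a weight inversely proportional to its leverage.

> **Algorithm 1.** Start from $G_0=I$ and $Y_0=0$. In round $t$:
>
> 1. Define
> $$f_t(z)=\frac{\phi(z)^*G_{t-1}^{-1}Y_{t-1}G_{t-1}^{-1}\phi(z)}{\phi(z)^*G_{t-1}^{-1}\phi(z)} .$$
> Put $\hat f_t=f_t(z_t)$ and predict $a_t=\operatorname{clip}\hat f_t$.
> 2. Receive $g_t$. If $|\hat f_t|>1$ and $g_t\hat f_t<0$, put $v_t=\hat f_t$. Otherwise put $v_t=\hat f_t-g_t$.
> 3. Put $K_t=\phi(z_t)^*G_{t-1}^{-1}\phi(z_t)$ and $w_t=c/K_t$, and update
> $$G_t=G_{t-1}+w_t\,\phi(z_t)\phi(z_t)^*,\qquad Y_t=Y_{t-1}+w_tv_t\,\phi(z_t)\phi(z_t)^* .$$

Let $\nu_t=\nu_0+\sum_{i\le t}w_i\delta_{z_i}$. Then $G_t=\mathbf T(\nu_t)$, and the matrix determinant lemma gives

$$\det G_t=(1+c)^t. \tag{1}$$

Define $\psi_t(z)=K_t^{-1/2}\phi(z_t)^*G_{t-1}^{-1}\phi(z)$, which belongs to $U$. It is the normalized reproducing kernel at $z_t$: in $L^2(\nu_{t-1})$,

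$$\|\psi_t\|=1,\qquad\langle h,\psi_t\rangle=K_t^{-1/2}h(z_t)\quad\text{for all }h\in U. \tag{2}$$

Moreover $\hat f_t=\sum_{i<t}v_iw_i|\psi_t(z_i)|^2$. The algorithm thus averages the past values $v_i$ under the probability measure $|\psi_t|^2\nu_{t-1}$, assigning the value zero to the part that comes from $\nu_0$.

The functions $f_t$ are unchanged if, for an invertible matrix $W$, we replace $\phi$ by $W\phi$ and each matrix $X$ by $WXW^*$. When studying round $t$ we may therefore use *normalized coordinates*, in which

$$G_{t-1}=I,\quad\phi(z_t)=\sqrt{K_t}\,e_1,\quad G_t=I+c\,e_1e_1^*,\quad Y_t=Y_{t-1}+cv_t\,e_1e_1^*. \tag{3}$$

**Lemma 3.** *For all $t$ and $z$, we have $|f_t(z)|\le2$, $|v_t|\le2$ and $|f_{t+1}(z)-f_t(z)|\le8c$. For every $y\in[-1,1]$,*

$$g_t(a_t-y)\le(\hat f_t-v_t)(\hat f_t-y). \tag{4}$$

*Proof.* If $|v_i|\le2$ for $i<t$, then $-2G_{t-1}\preceq Y_{t-1}\preceq2G_{t-1}$, so $|f_t|\le2$. Step 2 moves $\hat f_t$ by at most 1, and never away from zero when $|\hat f_t|>1$. Hence $|v_t|\le2$, and the first two bounds follow by induction.

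For the third bound, use (3) and rescale $\phi(z)$ to unit length. In operator norm, $\|Y_{t-1}\|\le2$, $\|G_t^{-1}\|\le1$ and $\|G_t^{-1}-I\|\le c$. Therefore $\|G_t^{-1}Y_tG_t^{-1}-Y_{t-1}\|\le6c$, and the numerator of $f_{t+1}(z)$ is within $6c$ of $f_t(z)$. The denominator lies in $[1-c,1]$ and $|f_{t+1}(z)|\le2$, so $f_{t+1}(z)$ is within $2c$ of its numerator.

If $|\hat f_t|\le1$, then (4) is an equality. If $\hat f_t>1$, it reads $g_t(1-y)\le g_t(\hat f_t-y)$ when $g_t\ge0$, and $g_t(1-y)\le0$ when $g_t<0$. The case $\hat f_t<-1$ is symmetric. ∎

### 3.3 Smoothing Rational Functions

Fix an $(s,\kappa)$-rational function $u=A/B$, and suppose that $m_j>4s_j$ for all $j$. Define

$$\Omega'=\prod_j\{2s_j,\dots,m_j-1-2s_j\},\qquad \beta=1-\frac{|\Omega'|}{M}\le\sum_j\frac{4s_j}{m_j}.$$

Let $\phi'$ and $U'$ be the features and the space with frequencies in $\Omega'$. The product of a function in $U'$ with two trigonometric polynomials of degree $s$ lies in $U$. In particular,

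$$S=\{B^2h:h\in U'\}$$

is a subspace of $U$. Let $\theta_t\in[0,1]$ be the distance from $\psi_t$ to $S$ in $L^2(\nu_{t-1})$. Let

$$\rho_t=\int u\,|\psi_t|^2\,d\nu_{t-1}-u(z_t)$$

be the bias of the smoother on $u$. These quantities appear only in the analysis.

**Lemma 4.** $|\rho_t|\le2\theta_t^2$.

*Proof.* Put $\Delta=u-u(z_t)$, so that $|\Delta|\le2$ and $\rho_t=\langle\Delta\psi_t,\psi_t\rangle$. For $h\in U'$, the functions

$$\Delta\,B^2h=(A-u(z_t)B)\,Bh,\qquad\Delta^2B^2h=(A-u(z_t)B)^2h$$

lie in $U$ and vanish at $z_t$. By (2), they are orthogonal to $\psi_t$.

Let $e$ be the component of $\psi_t$ orthogonal to $S$, so $\|e\|=\theta_t$. Then

$$\|\Delta\psi_t\|^2=\langle\Delta^2\psi_t,\psi_t\rangle=\langle\Delta^2e,\psi_t\rangle=\langle\Delta e,\Delta\psi_t\rangle\le2\theta_t\|\Delta\psi_t\|,$$

and so $\|\Delta\psi_t\|\le2\theta_t$. In the same way,

$$|\rho_t|=|\langle\Delta e,\psi_t\rangle|=|\langle e,\Delta\psi_t\rangle|\le2\theta_t^2. \qquad∎$$

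The next lemma is the central step. It shows that no input sequence can keep $\theta_t$ large.

**Lemma 5.** *For every sequence $z_1,\dots,z_T$,*

$$\sum_{t=1}^T\theta_t^2\le2\beta T+\frac{8M\ln\kappa}{c}.$$

*Proof.* Let $\Gamma_t=\int B^4\phi'\phi'^*\,d\nu_t$, the Gram matrix of a basis of $S$. By the matrix determinant lemma and (2), with norms in $L^2(\nu_{t-1})$,

$$\frac{\det\Gamma_t}{\det\Gamma_{t-1}}=1+w_t\sup_{0\ne h\in S}\frac{|h(z_t)|^2}{\|h\|^2}=1+c\sup_{0\ne h\in S}\frac{|\langle h,\psi_t\rangle|^2}{\|h\|^2}=1+c-c\theta_t^2 .$$

Taking logarithms and summing gives

$$\ln\frac{\det\Gamma_T}{\det\Gamma_0}\le T\ln(1+c)-\frac c{1+c}\sum_t\theta_t^2. \tag{5}$$

Let $G_T'$ be the principal submatrix of $G_T$ on $\Omega'$. We have $\Gamma_0\preceq(\max B)^4I$ and $\Gamma_T\succeq(\min B)^4G_T'$. Lemma 2 and (1) therefore give

$$\ln\frac{\det\Gamma_T}{\det\Gamma_0}\ge\ln\det G_T'-4M\ln\kappa\ge(1-\beta)\,T\ln(1+c)-4M\ln\kappa. \tag{6}$$

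Compare (5) with (6), and use $\ln(1+c)\le c$ and $1+c\le2$. ∎

### 3.4 Main Results

The first theorem holds for all horizons and all comparators at once. The algorithm does not need to know $T$ or $\kappa$.

**Theorem 1.** *Let $c\in(0,1]$ and $m_j>4s_j$. On every sequence, and for every $(s,\kappa)$-rational function $u$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(u)\le(5c+16\beta)\,T+\frac{M(1+64\ln\kappa)}{c}. \tag{7}$$

*In particular, the choices $c=\varepsilon/10$ and $m_j=\lceil128Ds_j/\varepsilon\rceil$ give*

$$\mathrm{Reg}_T(u)\le\varepsilon T+\frac{10M(1+64\ln\kappa)}{\varepsilon},\qquad M\le\Big(\frac{129D}{\varepsilon}\Big)^D\prod_js_j. \tag{8}$$

*Proof.* Let $E_t=Y_t-\mathbf T(u\nu_t)$, where $u\nu_t$ is the measure with density $u$ with respect to $\nu_t$. Define

$$\Phi_t=\operatorname{tr}\big((G_t^{-1}E_t)^2\big)=\big\|G_t^{-1/2}E_tG_t^{-1/2}\big\|_F^2\ge0 .$$

Since $-I\preceq\mathbf T(u\nu_0)\preceq I$, we have $\Phi_0\le M$.

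The potential is invariant under the change of coordinates leading to (3). Write $u_t=u(z_t)$. In those coordinates,

$$E_t=E_{t-1}+c(v_t-u_t)e_1e_1^*,\qquad (E_{t-1})_{11}=\hat f_t-u_t-\rho_t=:\eta_t .$$

Multiplying $E_t$ on both sides by $G_t^{-1/2}$ divides the entry $(1,1)$ by $1+c$. It shrinks the rest of the first row and column, and leaves all other entries unchanged. With $c'=c/(1+c)$, it follows that

$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le\Big(\frac{\eta_t+c(v_t-u_t)}{1+c}\Big)^2-\eta_t^2\\&=2c'\eta_t(v_t-\hat f_t+\rho_t)+c'^2(v_t-\hat f_t+\rho_t)^2 .\end{aligned}$$

We have $|\hat f_t-u_t|\le3$, $|\hat f_t-v_t|\le1$ and $|\rho_t|\le2$. The last square is therefore at most 9, and

$$\begin{aligned}\eta_t(v_t-\hat f_t+\rho_t)&=-(\hat f_t-u_t)(\hat f_t-v_t)+\rho_t(2\hat f_t-u_t-v_t)-\rho_t^2\\&\le-g_t(a_t-u_t)+8\theta_t^2 ,\end{aligned}$$

where we used (4) and Lemma 4. Summing over $t$ and dividing by $2c'$ gives

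$$\mathrm{Reg}_T(u)\le\frac{M}{2c'}+\frac92c'T+8\sum_t\theta_t^2 .$$

Since $c/2\le c'\le c$, Lemma 5 yields (7). The stated parameters have $\beta\le\varepsilon/32$, which yields (8). ∎

For classification, the learner receives $x_t\in[-1,1]^D$ and predicts $+1$ with probability $(1+a_t)/2$. The label $y_t\in\{\pm1\}$ may depend on $a_t$ but not on the current coin flip. We call $\sum_t(1-a_ty_t)/2$ the *expected number of mistakes*. The comparators are the concepts

$$h(x)=F\big(\operatorname{sgn}q_1(x),\dots,\operatorname{sgn}q_k(x)\big), \tag{9}$$

where $q_1,\dots,q_k\in\mathcal P_n$ and $F:\{\pm1\}^k\to\{\pm1\}$ is arbitrary.

**Corollary 1.** *Let $b\ge1$ be an integer and let $L=\lceil\ln(2k/\varepsilon)\rceil$. Algorithm 1 can be run with $M\le(CDknLb/\varepsilon)^D$ so that, for every concept (9) with all $\|q_j\|_\infty\le1$, its expected number of mistakes is at most*

$$\#\{t:h(x_t)\ne y_t\}+\#\{t:\min_j|q_j(x_t)|<2^{-b}\}+\varepsilon T+\frac{CMkLb^2}{\varepsilon}.$$

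*Proof.* The proof is in Appendix A. ∎

On inputs of finite precision, the margin term disappears.

**Corollary 2.** *Fix $D$, and let the inputs lie in $2^{-b}\mathbb Z^D\cap[-1,1]^D$. Algorithm 1 can be run with $M=\mathrm{poly}(k,n,b,1/\varepsilon)$ so that, for every concept (9) with arbitrary real coefficients, its expected number of mistakes is at most*

$$\#\{t:h(x_t)\ne y_t\}+\varepsilon T+\mathrm{poly}(k,n,b,1/\varepsilon).$$

*Proof.* The proof is in Appendix B. ∎

For regression, the learner sees $x_t\in[-1,1]^D$ and chooses a distribution $\pi_t$ over actions in $[-1,1]$. It then sees a loss $\ell_t$, which may depend on $\pi_t$. We first treat *$J$-step losses*,

$$\ell_t(a)=\ell_{t,0}+\frac1J\sum_{i=1}^J\sigma_{t,i}\mathbf 1\{a\le y_{t,i}\},\qquad|\sigma_{t,i}|\le1,\quad y_{t,i}\in[-1,1).$$

These losses are discontinuous, so the comparator must be given a finite precision $\gamma$. Let $\ell_t^\gamma(a)$ be the supremum of $\ell_t$ over the actions within distance $\gamma$ of $a$. The regret depends only polylogarithmically on $1/\gamma$.

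**Theorem 2.** *Let $\Lambda\ge1$ and $\gamma\in(0,1]$. Put $b=\lceil\log_2((1+\Lambda)/\gamma)\rceil$, $L=\lceil\ln(12/\varepsilon)\rceil$ and*

$$R(\varepsilon,\gamma)=n^D(CDLb/\varepsilon)^{D+3}.$$

*There is a learner that, on every sequence of $J$-step losses and for every $p\in\mathcal P_n$ with $\|p\|_\infty\le\Lambda$, satisfies*

$$\sum_{t=1}^T\mathbb E_{a\sim\pi_t}\ell_t(a)\le\sum_{t=1}^T\ell_t^\gamma\big(\operatorname{clip}p(x_t)\big)+\varepsilon T+R(\varepsilon,\gamma).$$

*In each round it makes $3J$ updates of Algorithm 1, with $M\le n^D(CDLb/\varepsilon)^{D+1}$.*

*Proof.* We learn the distribution function of the action as a function of $(x,y)$. Run Algorithm 1 on $\mathbb T^{D+1}$, identifying $(x,y)$ with $(\arccos x,\arccos y)$. Use the parameters

$$s=(2Lbn,\dots,2Lbn,\,2Lb),\qquad m_j=\Big\lceil\frac{192(D+1)s_j}{\varepsilon}\Big\rceil,\qquad c=\frac{\varepsilon}{200J}.$$

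Then $\beta\le\varepsilon/48$, and $M$ is as claimed.

*The learner.* Let $f$ be the function held by Algorithm 1 at the start of round $t$. For $y\in[-1,1]$, put

$$H(y)=\tfrac12\big(1+\operatorname{clip}f(x_t,y)\big),\qquad\bar H(y)=\max_{-1\le y'\le y}H(y').$$

Let $\pi_t$ have distribution function $\bar H$ on $[-1,1)$, with the remaining mass at 1. Choose $y^-\le y^+$ to maximize $H(y^-)-H(y^+)$. Then

$$0\le\bar H(y)-H(y)\le H(y^-)-H(y^+)\quad\text{for all }y. \tag{10}$$

After seeing $\ell_t$, form a list $\mathcal L_t$ of $3J$ pairs $(y,g)$. It consists of the pairs $(y_{t,i},\sigma_{t,i})$, then $J$ copies of $(y^-,1)$, then $J$ copies of $(y^+,-1)$. For each pair, run one round of Algorithm 1 with input $(x_t,y)$ and feedback $g$. By (10),

$$\mathbb E_{\pi_t}\ell_t-\ell_{t,0}=\frac1J\sum_i\sigma_{t,i}\bar H(y_{t,i})\le\frac1J\sum_{(y,g)\in\mathcal L_t}g\,H(y). \tag{11}$$

*The comparator.* With $r$ and $\bar r$ from Lemma 1, let

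$$u(x,y)=r\Big(\frac{y-p(x)}{1+\Lambda}\Big),\qquad H^*(y)=\frac12+\frac12\,\bar r\Big(\frac{y-p(x_t)}{1+\Lambda}\Big).$$

The function $u$ is $(s,\kappa)$-rational with $\ln\kappa\le4Lb^2$. It satisfies $|u(x_t,y)-(2H^*(y)-1)|\le2\cdot9^{-L}\le\varepsilon/6$.

On $[-1,1)$, $H^*$ is the distribution function of $\operatorname{clip}(p(x_t)+\xi)$ for a random variable with $|\xi|\le(1+\Lambda)2^{-b}\le\gamma$. Also $H^*(y^-)\le H^*(y^+)$. Hence

$$\frac1J\sum_{(y,g)\in\mathcal L_t}g\,H^*(y)\le\frac1J\sum_i\sigma_{t,i}H^*(y_{t,i})\le\ell_t^\gamma\big(\operatorname{clip}p(x_t)\big)-\ell_{t,0}. \tag{12}$$

*The regret.* By Lemma 3, the prediction of Algorithm 1 on a pair $(y,g)\in\mathcal L_t$ is within $24cJ$ of $2H(y)-1$. Combining (11) and (12) and summing over $t$, the learner's excess loss is at most

$$\frac1J\sum_t\sum_{(y,g)\in\mathcal L_t}g\,\big(H(y)-H^*(y)\big)\le\frac{\mathrm{Reg}_{3JT}(u)}{2J}+\frac32\Big(24cJ+\frac\varepsilon6\Big)T .$$

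By (7), this is at most

$$\Big(\frac{15}2c+24\beta+36cJ+\frac\varepsilon4\Big)T+\frac{100M(1+256Lb^2)}{\varepsilon}\le\varepsilon T+R(\varepsilon,\gamma). \qquad∎$$

Step losses approximate all losses of bounded variation. After rescaling, these include Tukey's biweight, truncated squared error, and the negative revenue of a posted price.

**Corollary 3.** *Suppose that each $\ell_t$ is left-continuous with total variation at most 1. Then the regret bound of Theorem 2 holds with $R(\varepsilon/2,\gamma)$ in place of $R(\varepsilon,\gamma)$. The learner needs only $O(1/\varepsilon)$ quantiles of the increasing and decreasing parts of each loss.*

*Proof.* The proof is in Appendix C. ∎

The last corollary treats data that come from several curves and from outliers.

**Corollary 4.** *Let $k\ge1$ and $\delta\ge0$. There is a learner that outputs $k$ random guesses after seeing $x_t$ and before seeing $y_t\in[-1,1]$, with the following guarantee. For all $p_1,\dots,p_k\in\mathcal P_n$ with $\|p_j\|_\infty\le\Lambda$,*

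$$\sum_{t=1}^T\Pr\big[\text{no guess is within }\delta+\gamma\text{ of }y_t\big]\le\#\{t:\min_j|p_j(x_t)-y_t|>\delta\}+\varepsilon T+2k\,R\Big(\frac{\varepsilon}{2k},\frac\gamma2\Big).$$

*Each probability is over the guesses of that round.*

*Proof.* The proof is in Appendix D. ∎

### 3.5 Outlook and Practical Use

Both $G_t$ and $Y_t$ are multilevel Toeplitz, so the state of Algorithm 1 is determined by fewer than $2^{D+1}M$ numbers. If $G_t^{-1}$ is also maintained by the Sherman–Morrison formula, an update takes $O(M^2)$ arithmetic operations.

In Theorem 2, $f(x_t,\cos\omega)$ is a ratio of trigonometric polynomials in $\omega\in[0,\pi]$ of degree below $m_{D+1}$. Finding $y^\pm$ and sampling from $\pi_t$ therefore reduce to univariate root finding.

Algorithm 1 also runs in polynomial time in the bit model. The weights depend only on the inputs, and $I\preceq G_t\preceq2^tI$. Each update thus amplifies rounding errors by at most $2^{O(T)}\mathrm{poly}(M)$, and $\mathrm{poly}(T,M)$ bits suffice to compute $\hat f_t$ to within $1/T$. Using this approximation, kept in $[-2,2]$, changes each round's contribution to the regret bound by $O(1/T)$.

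## 4 Examples and Limits

We illustrate the bounds in two settings and then state what they leave open.

**Polynomial thresholds.** Fix $D$, take $k=1$, and suppose that the comparator has margin $2^{-b}$ on the inputs. Choosing $\varepsilon$ of order $b\,(n^D/T)^{1/(D+2)}\log T$ in Corollary 1 gives regret

$$O\big(b\;n^{D/(D+2)}\;T^{(D+1)/(D+2)}\log T\big).$$

The bound is trivial when this $\varepsilon$ exceeds 1. For fixed $b$ and $\varepsilon$, Corollary 1 needs a number of rounds that is linear in the number of coefficients.

**Noisy curve fitting.** Take $D=k=\Lambda=1$ and $\gamma=\delta\in(0,1]$ in Corollary 4. Suppose that some polynomial of degree $n$, bounded by 1, passes within $\delta$ of a fraction $\alpha$ of the points. In expectation, the learner then predicts a fraction $\alpha-2\varepsilon$ of the labels to within $2\delta$, once

$$T\ge Cn\,\varepsilon^{-5}\log^4(2/\delta)\log^4(2/\varepsilon).$$

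The fraction $\alpha$ may be far below one half. The inputs, their order, the noise and the outliers are all adversarial.

**Limits.** On a sufficiently fine grid, thresholds of $\mathcal P_n$ shatter $(n+1)^D$ points, and thresholds on a line have Littlestone dimension at least $b$. No learner has small average regret before $\Omega(n^D+b)$ rounds, so Corollary 2 must depend on both quantities. A running time polynomial in $D$ would give an agnostic learner for halfspaces, which is impossible under the hardness assumption of Daniely (2016).

We do not claim that the powers of $b$ and $1/\varepsilon$ are optimal. In particular, inefficient learners achieve regret of order $\sqrt T$, while our exponent is $(D+1)/(D+2)$.

## 5 Related Work

Ben-David et al. (2009) showed that finite Littlestone dimension suffices for agnostic online learning, using a number of experts exponential in that dimension. The closest efficient results are those of Maass and Turán (1994) for error-free thresholds and of Ben-David et al. (1997) for Boolean combinations of constant-degree surfaces in constant dimension. Corollary 2 allows the degree to grow and competes with the best concept on arbitrary labels. Block et al. (2023) treat polynomial decision boundaries with a smoothed adversary and an optimization oracle. Without smoothing, such an oracle does not in general make online learning efficient (Hazan and Koren, 2016). Methods for Lipschitz comparators (Hazan and Megiddo, 2007) need no oracle, but pay polynomially in the inverse margin.

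Sudan (1997) showed how to list the polynomials that agree exactly with a small fraction of the data. Arora and Khot (2003) introduced the noisy version and showed that the list can be exponentially long, a bound later strengthened by Kane et al. (2017). Corollary 4 avoids this obstacle by listing values at the current input.

For random inputs and randomly placed outliers, polynomial-time recovery was obtained by Guruswami and Zuckerman (2016) at low outlier rates, by Kane et al. (2017) at every rate below one half, and by Arora et al. (2024) in several variables. They recover the polynomial in the uniform norm, which is impossible in our setting. List-decodable linear regression (Karmalkar et al., 2019) handles a majority of outliers under anti-concentration. Chen et al. (2021) allow adversarial inputs online, with a minority of randomly placed outliers.

Several of our ingredients have earlier sources:

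- Composing rational approximations of the sign is due to Beigel et al. (1995), and was used for learning by Klivans et al. (2004).
- Averaging against a squared reproducing kernel is the operator of Nevai (1979).
- Weights inversely proportional to leverage define the estimator of Tyler (1987) and the transform of Forster (2002). Hardt and Moitra (2013) used the latter against outliers.
- Log-determinant potentials are standard in online regression (Azoury and Warmuth, 2001).
- Step 2 of Algorithm 1 and the penalty (10) are instances of the constraint reductions of Cutkosky and Orabona (2018) and Cutkosky (2020).
- Greengard et al. (2022) and Viset et al. (2024) use the Toeplitz structure of Section 3.1 to accelerate Gaussian process regression.

To our knowledge, the bias bound in Lemmas 4 and 5 and the resulting regret bounds are new.

## 6 Conclusion

In any fixed dimension, polynomials of high degree can be learned online in polynomial time, under classification error and under non-convex regression losses, with no assumption on the data. The reason is that the Gram matrix of Fourier features is Toeplitz for every input sequence. The boundary frequencies can then account for only a small share of its log-determinant, and this controls the bias of the smoother on every bounded rational function. It remains open whether an efficient learner can achieve regret $\mathrm{poly}(n,b)\sqrt T$.

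## Appendix

Appendices A and B derive the classification results from Theorem 1. Appendices C and D derive the remaining regression results from Theorem 2.

### A Proof of Corollary 1 (Theorem 1 for Polynomial Inequalities)

Let $\tilde F$ be the multilinear extension of $F$. On $[-1,1]^k$, this function and each of its first partial derivatives are bounded by 1 in absolute value. With $r=P/Q$ from Lemma 1, define

$$u=\tilde F\big(r(q_1),\dots,r(q_k)\big),\qquad B=\prod_{j=1}^kQ(q_j).$$

By multilinearity, $B$ and $Bu$ are polynomials of degree at most $2kLbn$ in each variable. So $u$ is $(s,\kappa)$-rational with $s_j=2kLbn$ and $\ln\kappa\le4kLb^2$.

If $\min_j|q_j(x)|\ge2^{-b}$, then $|u(x)-h(x)|\le2k\cdot9^{-L}\le\varepsilon$. Otherwise $|u(x)-h(x)|\le2$.

Run Algorithm 1 with $g_t=-y_t$ and the parameters of (8). The expected number of mistakes exceeds the number of mistakes of $h$ by

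$$\frac12\sum_tg_t\big(a_t-h(x_t)\big)\le\frac12\mathrm{Reg}_T(u)+\frac{\varepsilon T}2+\#\{t:\min_j|q_j(x_t)|<2^{-b}\}.$$

Substituting (8) completes the proof. ∎

### B Proof of Corollary 2 (Theorem 1 for Inputs of Finite Precision)

Let $X=2^{-b}\mathbb Z^D\cap[-1,1]^D$, $N=(n+1)^D$ and $Z=2^{nDb}$. For $x\in X$ and each monomial $x^\alpha$ in $\mathcal P_n$, the number $Zx^\alpha$ is an integer of absolute value at most $Z$.

Given $q\in\mathcal P_n$, consider the following system in the unknowns $\lambda_\alpha$:

$$\operatorname{sgn}q(x)\sum_\alpha\lambda_\alpha Zx^\alpha\ge1\qquad(x\in X).$$

It is feasible. Since $X$ is finite, we can add a small positive constant to $q$ to remove its zeros on $X$ without changing any sign, and then rescale.

A minimal face of the feasible polyhedron is the solution set of a subsystem of equalities. Choose a maximal nonsingular square submatrix of that subsystem, and set the other unknowns to zero. Cramer's rule then gives a feasible point with $|\lambda_\alpha|\le N!\,Z^{N-1}$.

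The corresponding polynomial $q'=Z\sum_\alpha\lambda_\alpha x^\alpha$ has the same signs as $q$ on $X$. It satisfies $|q'|\ge1$ on $X$ and $\|q'\|_\infty\le N\cdot N!\,Z^N\le2^{b'}$, where

$$b'=\lceil NnDb+(N+1)\log_2N\rceil .$$

Replace each $q_j$ by $2^{-b'}q_j'$, and apply Corollary 1 with $b'$ in place of $b$. The concept is unchanged on $X$, and the margin term vanishes. For fixed $D$, $b'$ is polynomial in $n$ and $b$. ∎

### C Proof of Corollary 3 (Theorem 2 for Losses of Bounded Variation)

Write $\ell_t(a)=\ell_t(1)+V_+(a)-V_-(a)$. Here $V_\pm$ are non-increasing and left-continuous, $V_\pm(1)=0$, and $V_+(-1)+V_-(-1)\le1$.

Let $J=\lceil4/\varepsilon\rceil$. For an integer $1\le i\le JV_\pm(-1)$, the set $\{a:V_\pm(a)\ge i/J\}$ is an interval $[-1,y]$ with $y<1$. There are at most $J$ such sets in total. Hence

$$\tilde\ell_t=\ell_t(1)+\frac{\lfloor JV_+\rfloor-\lfloor JV_-\rfloor}{J}$$

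is a $J$-step loss, and $|\tilde\ell_t-\ell_t|\le1/J$ everywhere.

Apply Theorem 2 to the losses $\tilde\ell_t$ with accuracy $\varepsilon/2$. Replacing $\tilde\ell_t$ by $\ell_t$ on both sides costs at most $2T/J\le\varepsilon T/2$. ∎

### D Proof of Corollary 4 (Theorem 2 for Mixtures of Curves)

Run the learner of Theorem 2 with $J=2$, accuracy $\varepsilon'=\varepsilon/(2k)$ and precision $\gamma/2$.

We draw the guesses by systematic sampling (Madow, 1949). Take $\xi$ uniform on $[0,1)$, and output the quantiles of $\pi_t$ at the levels $(i-\xi)/k$ for $i=1,\dots,k$. Let

$$I_t=(y_t-\delta-\gamma,\;y_t+\delta+\gamma].$$

The levels whose quantiles lie in $I_t$ form an interval of length $\pi_t(I_t)$. So all guesses miss $I_t$ with probability $\max\{0,1-k\pi_t(I_t)\}$.

Call round $t$ *active* if $k\pi_t(I_t)<1$. In an active round, give the learner the loss $\ell_t(a)=-\frac12\mathbf 1\{a\in I_t\}$. In other rounds, give it the zero loss. These are 2-step losses, since an endpoint of $I_t$ outside $[-1,1)$ contributes only a constant.

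If $|p_j(x_t)-y_t|\le\delta$, then every action within $\gamma/2$ of $\operatorname{clip}p_j(x_t)$ lies in $I_t$. Theorem 2 therefore gives, for each $j$,

$$\sum_{t\text{ active}}\Big(\mathbf 1\{|p_j(x_t)-y_t|\le\delta\}-\pi_t(I_t)\Big)\le2\varepsilon'T+2R(\varepsilon',\gamma/2).$$

Sum over $j$, and use

$$\sum_j\mathbf 1\{|p_j(x_t)-y_t|\le\delta\}\ge1-\mathbf 1\{\min_j|p_j(x_t)-y_t|>\delta\}.$$

This yields

$$\sum_{t\text{ active}}\big(1-k\pi_t(I_t)\big)\le\#\{t:\min_j|p_j(x_t)-y_t|>\delta\}+\varepsilon T+2kR(\varepsilon',\gamma/2).$$

The left side is the sum over all rounds of the probability that every guess misses $I_t$. A guess in $I_t$ is within $\delta+\gamma$ of $y_t$, so the claim follows. ∎
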